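# Distribution Recovery from Two Entries per Sample in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider an arbitrary distribution $\mu$ on the unit ball of $\mathbb R^p$ whose samples are all rotated by the same randomized Hadamard transform, after which only two random entries of each sample are kept. We give a polynomial-time algorithm whose output is within $O(e_K(\mu))+\varepsilon$ of $\mu$ in Wasserstein distance, where $e_K(\mu)$ is the error of the best approximation of $\mu$ by $K$ atoms. It uses $p\log^2p\cdot\mathrm{poly}(K/\varepsilon)$ samples once $p\ge\mathrm{poly}(K/\varepsilon)$. One entry per sample is not enough, and neither is incoherence without the rotation. The same accuracy is achieved in time $\mathrm{poly}(p,K,1/\varepsilon)$ from one independent Gaussian measurement per sample, which gives an agnostic algorithm for random coefficient regression. No mixture, separation or smoothness assumption is made.

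## I. Introduction

Learning a distribution from samples is a basic task in statistics, and in many applications each sample is seen only through a few linear measurements. Generative models are trained on compressed images [1], [2], and random coefficient regression asks for the law of a vector $x\in\mathbb R^p$ from a single inner product $\langle a,x\rangle$ per draw [3]. When $a$ is Gaussian, the Cramér–Wold theorem shows that the law is identifiable. However, general estimators need a number of samples exponential in $p$ [4]. Polynomial-time algorithms have recently been found when the law has exactly $K$ atoms [5], [6], but real distributions are only approximately of this form.

A more restrictive version of the task arises when the measurements are entries in one fixed basis, as with missing or sparsified data. Two entries per sample are known to suffice for estimating the covariance matrix [7]–[9]. The Cramér–Wold theorem no longer applies, since the data carry only the two-dimensional marginals. The available identifiability theory for a $k$-dimensional model asks for more than $k$ measurements per sample, and it does not address sample size or computation [10].

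This paper shows that, in both settings, a polynomial-time algorithm can approximate *any* distribution to within a constant factor of its best $K$-atom approximation, plus a small additive error. There are three steps. We first estimate a moment tensor of very high order in compressed form. We then sample from the squared contractions of this tensor to locate the heavy regions of the distribution. Finally, we weigh these regions by simulating a nearest-neighbor test that would ordinarily need many measurements of the same sample.

Section II discusses earlier work and Section III gives the identity on which all of our estimators rest. The three steps are analyzed in Sections IV–VI. Section VII contains the recovery theorems and the lower bounds.

### A. Setup

We write $\|\cdot\|$ for the Euclidean norm of a vector or tensor, and $\|\cdot\|_2$ and $\|\cdot\|_F$ for the spectral and Frobenius norms of a matrix. The quadratic Wasserstein distance is $W_2$. Throughout, $\varepsilon\in(0,1)$, and $C$ denotes an absolute constant that may change from line to line.

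The samples $x_1,\dots,x_n$ are drawn independently from an unknown distribution $\mu$ on the unit ball of $\mathbb R^p$. For a finite set $\mathcal C$, define

$$\mathrm{cost}(\mathcal C)=\big(\mathbb E\,\mathrm{dist}(x,\mathcal C)^2\big)^{1/2},\qquad e_K(\mu)=\min_{|\mathcal C|\le K}\mathrm{cost}(\mathcal C).$$

Equivalently, $e_K(\mu)$ is the $W_2$ distance from $\mu$ to the nearest distribution with at most $K$ atoms. We study two observation models.

- **Gaussian model.** We observe $(a_i,\langle a_i,x_i\rangle)$ for independent $a_i\sim\mathcal N(0,I_p)$.
- **Two-entry model.** The dimension $p$ is a power of two and $Q=HD_2HD_1$, where $H$ is the orthonormal Hadamard matrix and $D_1,D_2$ are independent diagonal matrices of random signs. The matrix $Q$ is drawn once, after $\mu$ is fixed. We observe independent uniform indices $j_i,l_i\in\{1,\dots,p\}$ and the entries $(Qx_i)_{j_i}$ and $(Qx_i)_{l_i}$.

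Running times refer to real arithmetic, with elementary functions, Gaussian sampling and eigendecompositions available at their usual cost.

### B. Contributions

Our main results, Theorems 5 and 6, give algorithms with

$$W_2(\widehat\mu,\mu)\le243\,e_K(\mu)+\varepsilon \tag{1}$$

for every $\mu$ and $K$. The running time is a fixed polynomial in $p$, $K$ and $1/\varepsilon$. In the two-entry model the sample size is nearly linear in $p$.

As a consequence, a distribution of intrinsic dimension $k$ can be learned in time $\mathrm{poly}(p)\,\varepsilon^{-O(k)}$ from two entries per sample, however large $k$ is, provided the ambient dimension is large enough (Corollary 7). Theorem 8 shows that the second entry, the rotation and a sample size of order $p$ are each necessary. The exponents in our bounds are large and we have not optimized them.

## II. Related Work

Pourkamali-Anaraki and Becker [7] proposed preconditioning all samples with one randomized Hadamard transform and keeping an independent random subset of the entries of each. They bounded the errors of the mean, the covariance and a single K-means update. Our two-entry model is their scheme with a second round of preconditioning, and Appendix B uses their bound on the preconditioned entries and a variant of their covariance estimator. Second moments are also recovered from very few measurements per sample in [8], [9], [11]. These results concern moments and subspaces, while (1) concerns the whole distribution. The form of (1) follows sparse recovery in earth mover's distance [12], where one measures the histogram of the data instead of individual samples.

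### A. Comparison with identifiability results

Bora et al. [1] prove identifiability in the Gaussian model. Tachella et al. [10] prove that a set of dimension $k$ is determined by its images under $G$ generic operators with $m>k+p/G$ rows, and they leave the sample complexity open. With $m=2$ this condition fails for all $k\ge2$. Corollary 7 shows that approximate recovery is still possible, with an error that vanishes as $p$ grows. Bullins et al. [13] show that observing few attributes can impose a limit on the attainable precision, in a basis that the adversary knows.

### B. Comparison with random coefficient and mixed regression

Nonparametric estimators for random coefficient models go back to Beran and Hall [3]; see [4], [14], [15] for later work. For example, the estimator of [4] has sliced Wasserstein error $O(n^{-1/(2p-1)})$ for $p\ge6$, and the accompanying algorithm is guaranteed to reach a local minimizer.

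If $e_K(\mu)=0$, the Gaussian model is a mixture of $K$ linear regressions. For this problem there are subexponential [16] and quasi-polynomial [17] algorithms, a polynomial-time density estimator at constant noise level [5], and most recently the polynomial-time algorithms of [6], which is the closest work to Theorem 5. We do not claim the case of an exact mixture as new.

These guarantees assume that the data come from the mixture. A direct perturbation argument extends them only to distributions with inverse-polynomially small $e_K(\mu)$. In (1), the quantity $e_K(\mu)$ is unrestricted and its coefficient is a constant. This is what makes continuous distributions accessible, since their error $e_K(\mu)$ may decay as slowly as $K^{-1/k}$.

### C. Earlier uses of the techniques

The recursion in Section IV is the iterative projection of Liu and Li [18] and Diakonikolas and Kane [5], stored as a tensor train [19] as in [6]. For mixtures, the number of components bounds the rank. We use a trace bound instead, similarly to the agnostic learning of matrix product states in [20].

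Sampling from a squared tensor train is standard [21], and isolating a component by random reweighting appears in [22]. Lemma 1 is a probabilistic form of the Fourier slice theorem. The flattening and near-Gaussian behavior of randomized Hadamard transforms are studied in [23], [24], and random thresholds are used to stabilize the output of an algorithm in [25].

## III. Preliminaries

Sections III–VI and VII-A use a slightly more general Gaussian model. A sample is a vector $x=(v,\sigma)\in\mathbb R^d\times\mathbb R$ with $\|x\|\le1$ and law $\mu$. A *measurement* of $x$ is a pair

$$(a,y),\qquad y=\langle a,v\rangle+\sigma\zeta, \tag{2}$$

where $a\sim\mathcal N(0,I_d)$ and $\zeta\sim\mathcal N(0,1)$ are independent of each other and of $x$. We identify $\mathbb R^d$ with $\mathbb R^d\times\{0\}$, so that $\|x-c\|^2=\|v-c\|^2+\sigma^2$ for $c\in\mathbb R^d$. Let $\bar e_K(\mu)$ be the least cost of $K$ centers in $\mathbb R^d$. The model of Section I-A is the case $d=p$ and $\sigma=0$.

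Although each sample is measured once, we can reproduce any one linear combination of many measurements.

**Lemma 1 (Splitting a measurement).** *Fix a nonzero vector $\boldsymbol\lambda\in\mathbb R^r$. From one measurement of $x$ we can generate $a_1,\dots,a_r\in\mathbb R^d$ and $\theta\in\mathbb R$ that, given $x$, have the joint law of*

$$\Big(a_1,\dots,a_r,\ \sum_{s=1}^r\lambda_sy_s\Big),$$

*where the $(a_s,y_s)$ are independent measurements of $x$.*

*Proof.* Let $u=\boldsymbol\lambda/\|\boldsymbol\lambda\|$, draw a standard Gaussian $r\times d$ matrix $G$, and set

$$A=ua^T+(I-uu^T)G,\qquad\theta=\|\boldsymbol\lambda\|\,y.$$

Then $A$ is a standard Gaussian matrix independent of $(x,\zeta)$, and $\theta=\boldsymbol\lambda^TAv+\sigma\|\boldsymbol\lambda\|\zeta$. Take the $a_s$ to be the rows of $A$. ∎

## IV. The Moment Tensor Estimator

For $\lambda>0$, define

$$\phi(x)=e^{-\lambda^2\|x\|^2/2}\,(1,\lambda v)\in\mathbb R^{d+1},\qquad T_r=\mathbb E\,\phi(x)^{\otimes r}.$$

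Note that $\|\phi(x)\|\le1$. Let $\psi(a)=(1,-\mathrm ia)$. For a measurement $(a,y)$, Gaussian integration by parts gives $\mathbb E[e^{\mathrm i\lambda y}\psi(a)\mid x]=\phi(x)$. Moreover, $\mathbb E\,\psi(a)\psi(a)^*=I$.

Apply Lemma 1 with all weights equal to $\lambda$ and put $Z_r=e^{\mathrm i\theta}\,\psi(a_1)\otimes\cdots\otimes\psi(a_r)$. Then every real tensor $S$ of order $r$ satisfies

$$\mathbb E\langle S,Z_r\rangle=\langle S,T_r\rangle,\qquad\mathbb E|\langle S,Z_r\rangle|^2=\|S\|^2. \tag{3}$$

The variance does not grow with $r$, so the order may be polynomially large.

To store such tensors, let $b_0=1$ and let $U_s\in\mathbb R^{b_{s-1}(d+1)\times b_s}$ have orthonormal columns. Define isometries $F_s:\mathbb R^{b_s}\to(\mathbb R^{d+1})^{\otimes s}$ by $F_0=1$ and $F_s=(F_{s-1}\otimes I)U_s$. They need not be formed explicitly, because

$$F_s^T(z_1\otimes\cdots\otimes z_s)=U_s^T\big(F_{s-1}^T(z_1\otimes\cdots\otimes z_{s-1})\otimes z_s\big). \tag{4}$$

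**Theorem 2.** *Let $\eta,\delta\in(0,1)$. For every $\mu$, using $\mathrm{poly}(d,r,1/\eta,1/\delta)$ samples and time, we can compute $U_1,\dots,U_r$ and a vector $\widehat w$ such that $\widehat T=F_r\widehat w$ satisfies $\|\widehat T-T_r\|\le\eta$ with probability at least $1-\delta$.*

*Proof.* Set $b=\lceil12r/\eta^2\rceil$ and $n_0=\lceil(r+1)b^4(d+1)^2/\delta\rceil$. Given $U_1,\dots,U_{s-1}$ with $b_{s-1}\le b$, define

$$g_s(x)=(F_{s-1}\otimes I)^T\phi(x)^{\otimes s},\qquad M_s=\mathbb E\,g_s(x)g_s(x)^T.$$

The matrix $M_s$ is positive semidefinite with trace at most one. Each of its entries equals $\langle S\otimes S',T_{2s}\rangle$ for two columns $S,S'$ of $F_{s-1}\otimes I$.

We estimate this entry by averaging $\mathrm{Re}\langle S\otimes S',Z_{2s}\rangle$ over $n_0$ fresh samples, which takes polynomial time by (4). Let $\widehat M_s$ be the symmetrized estimate. By (3), $\mathbb E\|\widehat M_s-M_s\|_F^2\le b^2(d+1)^2/n_0$. Hence $\|\widehat M_s-M_s\|_2\le1/b$ except with probability $\delta/(r+1)$.

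Let $U_s$ contain the top $b_s=\min\{b,b_{s-1}(d+1)\}$ eigenvectors of $\widehat M_s$, and put $P_s=I-U_sU_s^T$. The $(b+1)$-th eigenvalue of $M_s$, if there is one, is at most $1/b$. Weyl's inequality therefore gives

$$\|P_sM_sP_s\|_2\le3/b. \tag{5}$$

The orthogonal projections $\Pi_s=F_sF_s^T\otimes I^{\otimes(r-s)}$ have decreasing ranges, with $\Pi_0=I$. Consequently,

$$\|T_r-\Pi_rT_r\|^2=\sum_{s=1}^r\|(\Pi_{s-1}-\Pi_s)T_r\|^2=\sum_{s=1}^r\big\|\mathbb E\big[P_sg_s(x)\otimes\phi(x)^{\otimes(r-s)}\big]\big\|^2.$$

For any random vectors $g$ and $h$, the Cauchy–Schwarz inequality gives

$$\|\mathbb E\,g\otimes h\|^2=\sum_j\|\mathbb E\,gh_j\|^2\le\|\mathbb E\,gg^T\|_2\ \mathbb E\|h\|^2.$$

With (5), this yields $\|T_r-\Pi_rT_r\|^2\le3r/b\le\eta^2/4$.

Finally, let $\widehat w$ be the average of $\mathrm{Re}\,F_r^TZ_r$ over $n_0$ fresh samples. By (3), $\mathbb E\|\widehat w-F_r^TT_r\|^2\le b/n_0$. Thus $\|\widehat T-\Pi_rT_r\|\le\eta/2$ except with probability $\delta/(r+1)$. ∎

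*Remark.* The individual tensors $\phi(x)^{\otimes r}$ need not lie near the range of $F_r$. Only their average does, which is why no assumption on $\mu$ is needed.

## V. The Support Estimator

We now use $\widehat T$ to find a point near every ball of radius $\rho\in(0,2]$ that has mass at least $\beta\in(0,1/64]$. Choose

$$\tau=\frac{\log(1/\beta)}{\rho^2},\quad t=\lceil4d\tau+2\tau^2\rceil,\quad\lambda=\sqrt{\tau/t},\quad\gamma=\frac{\lambda\rho}4,\quad\eta=\frac{\gamma\beta^{3/2}}{12}. \tag{6}$$

Then $\lambda\sqrt d\le1/2$, $t\lambda^4\le1/2$ and $\gamma\le1/4$. Both $t$ and $1/\eta$ are polynomial in $d$, $1/\rho$ and $1/\beta$.

Let $\Xi$ consist of the $2d$ signed standard basis vectors of $\mathbb R^d$, scaled to have length $\sqrt d$. For a tensor $S$ of order $t+1$ and $\xi\in\Xi^t$, let $S[\xi]\in\mathbb R^{d+1}$ be the contraction of its first $t$ modes with $(1,\xi_1),\dots,(1,\xi_t)$. We write $\mathbb E_\xi$ for the uniform average over $\Xi^t$. Each $(1,\xi_s)$ has second moment matrix $I$, so

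$$\mathbb E_\xi\|S[\xi]\|^2=\|S\|^2. \tag{7}$$

Given the estimate $\widehat T$ of $T_{t+1}$, a *candidate* is generated as follows. Draw $\xi$ with probability proportional to $\|\widehat T[\xi]\|^2$, write $\widehat T[\xi]=(\widehat\alpha,\lambda\widehat u)$, and return the projection $z$ of $\widehat u/\widehat\alpha$ onto the unit ball. If this is undefined, return $0$.

**Theorem 3.** *A candidate can be generated in polynomial time. Suppose that $\|\widehat T-T_{t+1}\|\le\eta$, and let $c\in\mathbb R^d$ satisfy $\|c\|\le1$ and $\mu\{\|x-c\|\le\rho\}\ge\beta$. Then*

$$\mathbb P\{\|z-c\|\le9\rho\}\ge\beta^3/256.$$

*Proof.* Define matrices $A_s(\xi_s)$ by $A_s(\xi_s)h=U_s^T(h\otimes(1,\xi_s))$, and put $h_0=1$ and $h_s=A_s(\xi_s)h_{s-1}$. By (4), $\widehat T[\xi]=Bh_t$ for a matrix $B$ computed from $U_{t+1}$ and $\widehat w$. Set $G_t=B^TB$ and $G_{s-1}=\mathbb E_{\xi_s}A_s(\xi_s)^TG_sA_s(\xi_s)$. The marginal probability of $(\xi_1,\dots,\xi_s)$ is proportional to $h_s^TG_sh_s$, so the $\xi_s$ can be drawn one at a time.

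For the second claim, define

$$L_x(\xi)=\prod_{s=1}^t\langle\phi(x),(1,\xi_s)\rangle.$$

This function is positive because $\lambda\sqrt d\le1/2$. We have $\mathbb E_\xi L_xL_c=\langle\phi(x),\phi(c)\rangle^t$, and in particular $\mathbb E_\xi L_c^2\le1$. Since $u-u^2\le\log(1+u)\le u$ for $|u|\le1/2$, and $t\lambda^4\le1/2$,

$$e^{-1/2}e^{-\tau\|x-c\|^2/2}\le\mathbb E_\xi L_xL_c\le e^{-\tau\|x-c\|^2/2}. \tag{8}$$

Let $\omega(x)=e^{-\lambda^2\|x\|^2/2}\in[1/2,1]$ and define three functions of $\xi$:

$$\alpha=\mathbb E_x[\omega L_x],\qquad u=\mathbb E_x[\omega L_x\,v],\qquad\Delta=\mathbb E_x\big[\omega L_x\|x-c\|\big].$$

Then $T_{t+1}[\xi]=(\alpha,\lambda u)$, and positivity gives $\|u-\alpha c\|\le\Delta$.

By (8) and the mass assumption,

$$m_0:=\mathbb E_\xi[\alpha L_c]\ge\beta^{3/2}/4\ge2\beta^2.$$

The function $s\mapsto se^{-\tau s^2/2}$ decreases for $s\ge2\rho$. Splitting the expectation at $\|x-c\|=2\rho$ and using (8) again,

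$$\mathbb E_\xi[\Delta L_c]\le2\rho m_0+2\rho\beta^2\le3\rho m_0.$$

Let $\mathcal G=\{\xi:\Delta\le6\rho\alpha\}$. Outside $\mathcal G$ we have $\alpha<\Delta/(6\rho)$, so $\mathbb E_\xi[\alpha L_c\mathbf 1_{\mathcal G}]\ge m_0/2$. The Cauchy–Schwarz inequality gives

$$\mathbb E_\xi[\alpha^2\mathbf 1_{\mathcal G}]\ge m_0^2/4\ge\beta^3/64.$$

Let $\mathcal G'$ be the subset of $\mathcal G$ on which $\|\widehat T[\xi]-T_{t+1}[\xi]\|\le\gamma\alpha$. By (7),

$$\mathbb E_\xi[\alpha^2\mathbf 1_{\mathcal G'}]\ge\beta^3/64-\eta^2/\gamma^2\ge\beta^3/128.$$

On $\mathcal G'$ we have $\widehat\alpha\ge3\alpha/4$ and

$$\|\widehat u-\widehat\alpha c\|\le(6\rho+\gamma/\lambda+\gamma)\alpha\le6.5\rho\alpha.$$

Projection onto the unit ball cannot increase the distance to $c$, so $\|z-c\|\le9\rho$ on $\mathcal G'$. Finally, $\|\widehat T\|\le1+\eta\le1.01$, and the probability of drawing $\xi\in\mathcal G'$ is at least

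$$\frac{(3/4)^2\,\beta^3}{128\cdot1.01^2}\ge\frac{\beta^3}{256}.\qquad∎$$

## VI. The Weight Estimator

Given a list of candidates, we would like to estimate the mass of each of their Voronoi cells. One measurement is too little to assign a sample to a cell. Lemma 1 nevertheless lets us estimate the *average outcome* of an assignment rule that uses logarithmically many noisy measurements.

**Theorem 4.** *Let $\mathcal L$ be a finite nonempty subset of the unit ball of $\mathbb R^d$. Using $\mathrm{poly}(d,|\mathcal L|,1/\varepsilon,1/\delta)$ samples and time, we can compute a distribution $\widehat\mu$ on $\mathcal L$ such that, with probability at least $1-\delta$,*

$$W_2(\widehat\mu,\mu)\le9\,\mathrm{cost}(\mathcal L)+5\varepsilon.$$

*Proof.* Let $R_j=3^j\varepsilon$ for $0\le j\le J$, where $J$ is the first index with $R_J\ge2$. Set

$$\kappa=\frac{\varepsilon^2}{8(J+2)},\qquad q=\lceil11\log(|\mathcal L|/\kappa)\rceil.$$

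*Step 1: A hypothetical test.* Test $j$ takes $q$ independent measurements $(A,\mathbf y)$ of $x$ and forms $\widetilde{\mathbf y}=\mathbf y+\mathcal N(0,R_j^2I_q)$. It returns the first $z\in\mathcal L$ with $\|\widetilde{\mathbf y}-Az\|\le2R_j\sqrt q$, if there is one. Let $h_{j,z}(x)$ be the probability that it returns $z$. Put $h_j=\sum_zh_{j,z}$, and $h_j=0$ for $j<0$.

Given $x$, the vector $\widetilde{\mathbf y}-Az$ has law $\mathcal N(0,(\|x-z\|^2+R_j^2)I_q)$. The chi-square bounds in Appendix A imply

$$h_j(x)\ge1-\kappa\ \text{ if }\mathrm{dist}(x,\mathcal L)\le R_j,\qquad\sum_{z:\,\|x-z\|\ge3R_j}h_{j,z}(x)\le\kappa. \tag{9}$$

*Step 2: A transport plan.* Define

$$\chi_z(x)=\sum_{j=0}^J\big(1-h_{j-1}(x)\big)h_{j,z}(x).$$

Fix $x$, and let $i$ be the first index with $\mathrm{dist}(x,\mathcal L)\le R_i$. By (9), $h_j\ge1-\kappa$ for $j\ge i$, and $h_j\le\kappa$ for $j\le i-2$. Thus $(1-h_{j-1})h_j\le\kappa$ unless $j\in\{i-1,i\}$, and these two terms have a sum in $[1-2\kappa,1]$. It follows that

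$$\Big|\sum_z\chi_z(x)-1\Big|\le(J+2)\kappa=\varepsilon^2/8.$$

Each index $j$ assigns weight at most $\kappa$ to points with $\|x-z\|\ge3R_i$. This follows from (9) for $j\le i$, and from $1-h_{j-1}\le\kappa$ for $j>i$. Also, $3R_i\le9\,\mathrm{dist}(x,\mathcal L)+3\varepsilon$.

Normalize $\chi(x)$ to a probability vector $\bar\chi(x)$ and let $\nu=\mathbb E\bar\chi(x)$. Move $x$ to $z$ with probability $\bar\chi_z(x)$. All distances are at most $2$, so

$$W_2(\mu,\nu)^2\le\mathbb E\big(9\,\mathrm{dist}(x,\mathcal L)+3\varepsilon\big)^2+4(2J+3)\kappa.$$

Therefore $W_2(\mu,\nu)\le9\,\mathrm{cost}(\mathcal L)+4\varepsilon$.

*Step 3: Estimation.* It remains to estimate the numbers $\mathbb Eh_{j,z}(x)$ and $\mathbb E[h_{j-1,z'}(x)h_{j,z}(x)]$. Each has the form $\mathbb Ef(A,\widetilde{\mathbf y})$, where $f$ is an efficiently computable indicator of $r\in\{q,2q\}$ measurements with known added noise levels $s_1,\dots,s_r$.

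Furthermore, $f(A,\cdot)$ vanishes outside a set $\Omega(A)$. For one test this is the ball of radius $2R_j\sqrt q$ around $Az$, and for two tests it is a product of two such balls. The unit ball of $\mathbb R^q$ has volume at most $(2\pi e/q)^{q/2}$, so

$$N:=\frac{\mathrm{vol}\,\Omega(A)}{\prod_l\sqrt{2\pi}\,s_l}\le(4e)^q\le4e\,(|\mathcal L|/\kappa)^{27}.$$

Draw independent weights $\lambda_l\sim\mathcal N(0,s_l^{-2})$, apply Lemma 1 to a fresh sample to obtain $(A,\theta)$, and draw $\mathbf u$ uniformly from $\Omega(A)$. Consider

$$X=N\,f(A,\mathbf u)\cos\big(\theta-\langle\boldsymbol\lambda,\mathbf u\rangle\big).$$

By Lemma 1, we may compute $\mathbb EX$ as if $\theta=\langle\boldsymbol\lambda,\mathbf y\rangle$, with $\boldsymbol\lambda$ independent of $(A,\mathbf y)$. Averaging over $\boldsymbol\lambda$ and then over $\mathbf u$ gives

$$\mathbb EX=\mathbb E\int f(A,\mathbf u)\prod_{l=1}^r\frac{e^{-(u_l-y_l)^2/(2s_l^2)}}{\sqrt{2\pi}\,s_l}\,d\mathbf u=\mathbb Ef(A,\widetilde{\mathbf y}).$$

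We have $|X|\le N$, and there are at most $2(J+1)|\mathcal L|^2$ numbers to estimate. By Chebyshev's inequality and a union bound, polynomially many samples give a vector within $\varepsilon^2/8$ of $\mathbb E\chi(x)$ in $\ell_1$, and hence within $\varepsilon^2/4$ of $\nu$.

Let $\widehat\mu$ be a probability vector nearest to this estimate in $\ell_1$. Then $\|\widehat\mu-\nu\|_1\le\varepsilon^2/2$, and so $W_2(\widehat\mu,\nu)\le\varepsilon$. ∎

## VII. Recovering the Distribution

### A. One Gaussian Measurement per Sample

**Algorithm 1** (input: $K$, $\varepsilon$ and measurements of the form (2))

1. Set $\beta=\varepsilon^2/(64K)$.
2. For $\rho=2,1,\frac12,\dots$, ending with the first value that is at most $\varepsilon$:
   - estimate $T_{t+1}$ by Theorem 2, with the parameters (6);
   - add $\lceil256\beta^{-3}\log(300K)\rceil$ independent candidates to the list $\mathcal L$.
3. Return the distribution on $\mathcal L$ given by Theorem 4, computed from fresh samples.

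**Theorem 5.** *For every $\mu$ in the model (2), Algorithm 1 with accuracy parameter $\varepsilon/95$ uses $\mathrm{poly}(d,K,1/\varepsilon)$ samples and time. With probability at least $0.99$, its output satisfies*

$$W_2(\widehat\mu,\mu)\le243\,\bar e_K(\mu)+\varepsilon.$$

*Proof.* We analyze the algorithm with parameter $\varepsilon$ and rescale at the end. Allow failure probability $1/300$ for all the tensor estimates together, and $1/300$ for the last step.

Let $c_1,\dots,c_K$ attain $\bar e_K(\mu)$. They may be taken in the unit ball. Suppose the Voronoi cell of $c_i$ has mass $\pi_i$ and conditional mean squared distance $\rho_i^2$ to $c_i$, so that $\sum_i\pi_i\rho_i^2=\bar e_K(\mu)^2$. Call the cell heavy if $\pi_i\ge2\beta$.

For a heavy cell, Markov's inequality shows that the ball of radius $\min\{\sqrt2\rho_i,2\}$ around $c_i$ has mass at least $\beta$. One of the radii used by the algorithm is at least this large and at most $2\sqrt2\rho_i+\varepsilon$. By Theorem 3 and a union bound, except with probability $1/300$, every heavy cell has a candidate within $26\rho_i+9\varepsilon$ of its center.

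The remaining cells have total mass at most $2K\beta$ and contribute at most $8K\beta$ to $\mathrm{cost}(\mathcal L)^2$. Minkowski's inequality gives $\mathrm{cost}(\mathcal L)\le27\,\bar e_K(\mu)+10\varepsilon$. By Theorem 4, the final error is at most $243\,\bar e_K(\mu)+95\varepsilon$. ∎

### B. Two Entries per Sample in a Fixed Basis

In the two-entry model, the pairs are first used to find the leading principal subspace. Relative to this subspace, a single entry behaves like a measurement of the form (2), with the rest of the sample acting as noise.

The difficulty is that the estimated subspace depends on the same matrix $Q$ that supplies the measurements. A random eigenvalue threshold and a random choice of basis remove this dependence, up to a small error.

**Algorithm 2** (input: $K$, $\varepsilon$ and $n_1+n_2$ samples in the two-entry model)

1. With $w_i=Qx_i$ and standard basis vectors $\mathbf e_j$, compute
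$$\widehat\Sigma=\frac1{n_1}\sum_{i=1}^{n_1}\frac{p^2}2\,w_{i,j_i}w_{i,l_i}\big(\mathbf e_{j_i}\mathbf e_{l_i}^T+\mathbf e_{l_i}\mathbf e_{j_i}^T\big).$$
2. Draw $\vartheta$ uniformly from $[\varepsilon^2/K,\,2\varepsilon^2/K]$. Let $\widehat V$ be a uniformly random orthonormal basis for the span of the eigenvectors of $\widehat\Sigma$ with eigenvalue above $\vartheta$. If there are none, return the point mass at $0$.
3. For each of the other $n_2$ samples, form $\sqrt p\,(\widehat V^T\mathbf e_{j_i},\,w_{i,j_i})$, add independent $\mathcal N(0,\varepsilon^2I)$ noise, and divide by $\sqrt{1+\varepsilon^2}$.
4. Run the algorithm of Theorem 5 on these pairs with target accuracy $\varepsilon$. Return the image of its output under $Q^T\widehat V$.

**Theorem 6.** *There is an absolute constant $C$ such that the following holds whenever $p\ge(2K/\varepsilon)^C$. For every distribution $\mu$ on the unit ball of $\mathbb R^p$, Algorithm 2 with accuracy parameter $\varepsilon/733$ and suitable $n_1,n_2$ uses at most*

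$$(2K/\varepsilon)^C\,p\log^2p$$

*samples and $\mathrm{poly}(p,K,1/\varepsilon)$ time. Its output satisfies (1) with probability at least $0.9$.*

The proof is given in Appendix B.

*Remark.* When we control the preconditioning, the condition on $p$ can be met by padding the samples with zeros. The algorithm uses $Q$ only in its final multiplication, so it learns the law of $Qx$ even if $Q$ is unknown. The theorem also holds for a uniformly random rotation, since multiplying such a rotation by $HD_2HD_1$ does not change its law.

**Corollary 7.** *Let $k\ge1$ and $\Lambda\ge2$. Suppose that, for every $r\in(0,1)$, the support of $\mu$ can be covered by $(\Lambda/r)^k$ balls of radius $r$. Then $\mu$ can be learned to $W_2$ error $\varepsilon$, with probability at least $0.9$ and in time $p^C(\Lambda/\varepsilon)^{Ck}$, from one Gaussian measurement per sample. If $p\ge(\Lambda/\varepsilon)^{Ck}$, the same holds in the two-entry model with $(\Lambda/\varepsilon)^{Ck}\,p\log^2p$ samples.*

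*Proof.* For $K=\lceil(486\Lambda/\varepsilon)^k\rceil$ we have $e_K(\mu)\le\varepsilon/486$. Apply Theorem 5 or 6 with accuracy $\varepsilon/2$. ∎

The hypothesis covers bounded parts of finite unions of subspaces and Lipschitz images of a $k$-dimensional cube. The algorithm needs only $k$ and $\Lambda$, and no description of the support.

### C. Lower Bounds

**Theorem 8.** *Suppose that the observed indices are chosen independently of the data. In parts 1 and 2, $Q$ is any random $p\times p$ orthogonal matrix known to the estimator.*

1. *With one entry of each $Qx_i$ and $p\ge10$, every estimator has expected $W_2$ error at least $1/3$ on some distribution with two atoms, for every $n$.*
2. *With two entries of each $Qx_i$, every estimator has expected error at least $1-2n/p$ on some point mass.*
3. *If $m+1$ divides $p$, there are two distributions on $\{\pm p^{-1/2}\}^p$, with $2^m$ atoms each, that have the same marginals on every $m$ coordinates and are at $W_2$ distance at least $2/\sqrt{m+1}$.*

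*Proof.* For part 1, let $v$ be uniform on the unit sphere and let $\mu_v$ be uniform on $\{v,-v\}$. Obtain $v'$ by multiplying the entries of $Qv$ by independent random signs and applying $Q^T$. Given $Q$, the vector $v'$ is also uniform, and the observations have the same law under $\mu_v$ and $\mu_{v'}$. By the triangle inequality, the average error is at least

$$\tfrac12\,\mathbb EW_2(\mu_v,\mu_{v'})=\tfrac12\,\mathbb E\sqrt{2-2|\langle v,v'\rangle|}\ge\frac{1-\mathbb E|\langle v,v'\rangle|}{\sqrt2}.$$

This is at least $1/3$, because $\mathbb E\langle v,v'\rangle^2=3/(p+2)\le1/4$.

For part 2, use the point mass at $v$, and obtain $v'$ by negating the entries of $Qv$ that are never observed. The same argument bounds the average error below by $\mathbb E\|v-v'\|/2\ge\mathbb E\|v-v'\|^2/4\ge1-2n/p$.

For part 3, take the uniform distributions on the sign vectors of length $m+1$ with product $+1$ and with product $-1$. Repeat each coordinate $p/(m+1)$ times and scale by $p^{-1/2}$. Any $m$ of the signs are uniform under both distributions, and atoms of different parity differ on at least one block. ∎

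Part 3 shows that flat entries alone do not permit recovery. The proof of Theorem 6 also uses the approximately Gaussian behavior of the preconditioned entries.

## VIII. Conclusions

Two entries per sample in a single random basis suffice to approximate any bounded high-dimensional distribution, in polynomial time, to within a constant factor of its best $K$-atom approximation plus an additive $\varepsilon$. With an independent Gaussian measurement for each sample, one measurement suffices.

The algorithms are far from practical, and the most useful next step would be to reduce the polynomial dependence on $K/\varepsilon$. The best constant in (1), and the smallest $p$ for which Theorem 6 holds, remain open.

## Appendix A: Standard Inequalities

**Chi-square tails.** Chernoff's bound gives $\mathbb P\{\chi_q^2\ge2q\}\le e^{-q/11}$ and $\mathbb P\{\chi_q^2\le q/2\}\le e^{-q/11}$.

**Flattening** ([23]; [7, Corollary 2]). Let $z_1,\dots,z_n$ be fixed vectors in the unit ball and let $D$ be a diagonal matrix of random signs. With probability at least $1-\delta$, every entry of every $HDz_i$ has square at most $2\log(2np/\delta)/p$.

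**Matrix Bernstein inequality** [26]. If $X_1,\dots,X_n$ are independent, centered, symmetric $p\times p$ matrices with $\|X_i\|_2\le L$ and $\|\mathbb EX_i^2\|_2\le\sigma^2$, then

$$\mathbb P\Big\{\Big\|\frac1n\sum_iX_i\Big\|_2\ge u\Big\}\le2p\exp\Big(\frac{-nu^2/2}{\sigma^2+Lu/3}\Big).$$

**Davis–Kahan theorem** [27, Theorem 2]. Let $A$ and $\widehat A$ be symmetric, and suppose that the $d$-th and $(d+1)$-th largest eigenvalues of $A$ differ by at least $2g$. Then their leading $d$-dimensional eigenspaces have orthonormal bases at Frobenius distance at most $\sqrt{2d}\,\|\widehat A-A\|_2/g$.

## Appendix B: Proof of Theorem 6

We analyze Algorithm 2 with parameter $\varepsilon$ and rescale at the end. Put $\Sigma=\mathbb Exx^T$ and $\vartheta_0=\varepsilon^2/K$. Let $n_2$ be a sample size that suffices for Theorem 5 in every dimension up to $1/\vartheta_0$. Set

$$g=\frac{\vartheta_0^2}{400},\qquad s=\frac{g\,\varepsilon}{100\sqrt{2n_2/\vartheta_0}},\qquad n_1=\big\lceil Cs^{-2}p\log^2(p/s)\big\rceil.$$

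Both $n_2$ and $1/s$ are polynomial in $K/\varepsilon$, which gives the stated sample size and running time.

*Step 1: The covariance.* By flattening, with probability at least $0.99$, all $w_{i,j}^2$ with $i\le n_1$ are at most $\ell/p$, where $\ell=2\log(200n_1p)$. Condition on such vectors $w_i$, and let $Z_i$ be the $i$-th term averaged in $\widehat\Sigma$. Then $\mathbb EZ_i=w_iw_i^T$ and $\|Z_i\|_2\le p\ell$. Also,

$$Z_i^2\preceq\frac{p^4}2w_{i,j_i}^2w_{i,l_i}^2\big(\mathbf e_{j_i}\mathbf e_{j_i}^T+\mathbf e_{l_i}\mathbf e_{l_i}^T\big),\qquad\text{so}\qquad\mathbb EZ_i^2\preceq p\ell\,I.$$

By the matrix Bernstein inequality, $\widehat\Sigma$ is within $s/2$ of $n_1^{-1}\sum_iw_iw_i^T$, except with probability $2p\exp(-n_1s^2/(16p\ell))\le0.01$. In addition, $\mathbb E\|n_1^{-1}\sum_ix_ix_i^T-\Sigma\|_F^2\le1/n_1$. Hence, with probability at least $0.97$,

$$\|\widehat\Sigma-Q\Sigma Q^T\|_2\le s. \tag{10}$$

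*Step 2: A basis independent of $Q$.* Since $\mathrm{tr}\,\Sigma\le1$, at most $2/\vartheta_0$ eigenvalues of $\Sigma$ exceed $\vartheta_0/2$. The threshold $\vartheta$ is therefore within $g$ of an eigenvalue with probability at most $4g/\vartheta_0^2=0.01$. Let $\mathcal E$ be the event that this does not happen and that (10) holds. Then $\mathbb P(\mathcal E)\ge0.96$.

Let $\mathcal V$ be the span of the eigenvectors of $\Sigma$ with eigenvalue above $\vartheta$, and let $d\le1/\vartheta_0$ be its dimension. On $\mathcal E$, the estimated subspace also has dimension $d$. By the Davis–Kahan theorem, it has a basis $\widehat V_0$ within $\sqrt{2d}\,s/g$ of $QV_0$, for some orthonormal basis $V_0$ of $\mathcal V$.

We may write $\widehat V=\widehat V_0O$ for an independent, uniformly random orthogonal matrix $O$. Put $V=V_0O$, so that on $\mathcal E$,

$$\|\widehat V-QV\|_F\le\frac{\varepsilon}{100\sqrt{n_2}}. \tag{11}$$

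Outside $\mathcal E$, let $V$ be a fresh uniformly random orthonormal basis of $\mathcal V$. In both cases $V$ is a uniform basis of $\mathcal V$ conditionally on $Q$, $\vartheta$ and the first $n_1$ samples and indices. Thus $(\vartheta,V)$ is independent of $(D_1,D_2)$.

*Step 3: An ideal experiment.* Fix $(\vartheta,V)$. Suppose that, before the noise is added, the pairs in line 3 of Algorithm 2 were $(V^T\mathbf g_i,\langle\mathbf g_i,x_i\rangle)$ for independent $\mathbf g_i\sim\mathcal N(0,I_p)$.

After the noise and rescaling, each pair is jointly Gaussian given its sample $x$. It is exactly a measurement (2) of the vector $x'=(v',\sigma')$ defined by

$$v'=\frac{V^Tx}{1+\varepsilon^2},\qquad\|x'\|^2=\frac{\|x\|^2+\varepsilon^2}{1+\varepsilon^2}\le1,\qquad\sigma'\ge0.$$

Let $\mu'$ be the law of $x'$. Expanding the squares shows that, for every $c$ in the unit ball of $\mathbb R^d$,

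$$\big|\,\|x'-c\|^2-\|x-Vc\|^2\,\big|\le3\varepsilon^2. \tag{12}$$

Take an optimal partition for $e_K(\mu)$, with masses $\pi_i$ and centroids $c_i$. For a unit vector $u\perp\mathcal V$, Jensen's inequality gives $\pi_i\langle u,c_i\rangle^2\le u^T\Sigma u\le2\vartheta_0$. Projecting the centroids onto $\mathcal V$ therefore increases the squared cost by at most $2K\vartheta_0=2\varepsilon^2$. With (12), we obtain $\bar e_K(\mu')\le e_K(\mu)+3\varepsilon$.

Say that a run in line 4 *succeeds* if it produces a distribution $\nu$ on the unit ball of $\mathbb R^d$ with

$$W_2(\nu,\mu')\le243\big(e_K(\mu)+3\varepsilon\big)+\varepsilon. \tag{13}$$

By Theorem 5, the ideal experiment succeeds with probability at least $0.99$. If $d=0$, the point mass at $0$ satisfies (13).

*Step 4: Comparison with the actual experiment.* Concatenate the $n_2$ pairs, before noise, into a vector of length $M=n_2(d+1)$. Denote the actual vector by $\widehat Y$, the vector obtained by replacing $\widehat V$ with $QV$ by $Y$, and the ideal vector by $Y^*$.

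Let $\Psi$ be the success probability as a function of this vector. It is the convolution of a $[0,1]$-valued function with $\mathcal N(0,\varepsilon^2I)$. Differentiating the Gaussian density shows that its $r$-th derivative in any unit direction is at most $\sqrt{r!}\,\varepsilon^{-r}$ in absolute value.

The indices $j_i$ are uniform, so on $\mathcal E$ the average of $\|\widehat Y-Y\|^2$ over these indices is $n_2\|\widehat V-QV\|_F^2$. By (11),

$$\mathbb E\big[|\Psi(\widehat Y)-\Psi(Y)|\,\mathbf 1_{\mathcal E}\big]\le0.01. \tag{14}$$

To compare $Y$ and $Y^*$, condition on $\vartheta$, $V$ and the last $n_2$ samples $x_i$. By Step 2, $D_1$ and $D_2$ are still independent sign matrices.

Each coordinate $\alpha$ of $Y$ belongs to a sample $i$ and equals $\sqrt p\,(Qb_\alpha)_{j_i}$, where $b_\alpha$ is either a column of $V$ or the vector $x_i$. The corresponding coordinate of $Y^*$ is $\langle\mathbf g_i,b_\alpha\rangle$. Put $u_\alpha=HD_1b_\alpha$, and note that $\mathbb Eu_{\alpha,l}^4\le3/p^2$. Then

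$$Y=\sum_{l=1}^p(D_2)_{ll}\,f_l,\qquad(f_l)_\alpha=\sqrt p\,H_{j_il}\,u_{\alpha,l}.$$

Since $\sqrt p\,H_{jl}=\pm1$, we have $\mathbb E\|f_l\|^4\le3M^2/p^2$.

Given $D_1$ and the indices, replace the signs of $D_2$ by standard Gaussian variables, one at a time. The first two moments agree, so Taylor's theorem bounds the total change in $\mathbb E\Psi$ by

$$C\varepsilon^{-3}\sum_l\mathbb E\|f_l\|^3\le C\varepsilon^{-3}M^{3/2}p^{-1/2}.$$

The resulting vector is conditionally Gaussian with covariance $\Gamma=\sum_lf_lf_l^T$. Let $\Gamma^*$ be the covariance of $Y^*$. If $\alpha$ and $\alpha'$ belong to the same sample, then $\Gamma_{\alpha\alpha'}=\langle b_\alpha,b_{\alpha'}\rangle=\Gamma^*_{\alpha\alpha'}$. If they belong to different samples $i$ and $i'$, then $\Gamma^*_{\alpha\alpha'}=0$ and

$$\Gamma_{\alpha\alpha'}=p\,\big(H\,\mathrm{diag}(u_{\alpha,l}u_{\alpha',l})_l\,H^T\big)_{j_ij_{i'}}.$$

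Averaging over the two independent indices and over $D_1$ gives

$$\mathbb E\,\Gamma_{\alpha\alpha'}^2=\sum_l\mathbb E\,u_{\alpha,l}^2u_{\alpha',l}^2\le3/p.$$

Interpolating linearly between the two covariances changes $\mathbb E\Psi$ by at most

$$\tfrac12\sum_{\alpha,\alpha'}\mathbb E|\Gamma_{\alpha\alpha'}-\Gamma^*_{\alpha\alpha'}|\,\sup|\partial_\alpha\partial_{\alpha'}\Psi|\le C\varepsilon^{-2}M^2p^{-1/2}.$$

As $M$ is polynomial in $K/\varepsilon$, the assumption on $p$ gives $|\mathbb E\Psi(Y)-\mathbb E\Psi(Y^*)|\le0.01$. Together with (14), this shows that $\mathcal E$ and (13) both hold with probability at least $0.99-0.01-0.04-0.01>0.9$.

*Step 5: Returning to $\mathbb R^p$.* A coupling of $x'$ with $\nu$ extends to a coupling of $x$ with $\nu$. By (12), the image of $\nu$ under $V$ is within $W_2(\nu,\mu')+\sqrt3\,\varepsilon$ of $\mu$. By (11), replacing $V$ with $Q^T\widehat V$ moves each atom by at most $\varepsilon$. Hence

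$$W_2(\widehat\mu,\mu)\le243\,e_K(\mu)+733\,\varepsilon,$$

and replacing $\varepsilon$ with $\varepsilon/733$ gives (1). ∎
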